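# MECHANISM-FREE OPTIMAL STRUCTURES OF CUBIC SYMMETRY AND THEIR KORN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

The stiffest body of cubic symmetry designed for one load has a singular Hooke tensor at every point. The paper asks whether such a body must be a mechanism. If the threefold shear modulus has no greater weight in the cost than the twofold one, optimality leaves one angle of the cubic frame free. For any integrable optimal stress, a measurable choice of this angle removes all nonrigid zero-energy displacements from any given open set on which the two surviving moduli have locally integrable reciprocals. On a Lipschitz domain where these moduli are bounded away from zero, Korn's inequality can be achieved in any prescribed space into which $H^1$ embeds compactly. It always fails in $H^1$ itself. For frames of Hölder class $C^{0,\gamma}$ the largest possible local Sobolev exponent is $1/(1+\gamma)$. Optimal designs attain it near points where the stress is sufficiently regular and both moduli are positive. For smooth frames the exponent is determined exactly by the commutators of six plane fields.

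## 1. Introduction

The subject of this paper is the kinematic stability of the optimal structures of cubic symmetry constructed in [Czubacki and Lewiński 2015]. The load, the cost and the minimal compliance are kept as they are there. Only the freedom which remains after optimization will be used.

Singular Hooke tensors are typical of the free material design (FMD). With one load and unrestricted anisotropy the optimal tensor has rank one [Bendsøe et al. 1994]; for the theory covering convex classes of materials see [Bołbotowski and Lewiński 2020]. A cubic material is given by three moduli and an orthonormal frame $F=(n_1,n_2,n_3)$. Its Hooke tensor is [Walpole 1984]

$$C=aJ+bL_F+cM_F. \tag{1-1}$$

Here $J$, $L_F$, $M_F$ are the orthogonal projections onto the spherical tensors, the tensors with zero diagonal in $F$, and the space $D_F$ of traceless tensors diagonal in $F$.

Czubacki and Lewiński [2015] minimize the compliance of a body $\Omega$ at a fixed cost $\int_\Omega(\alpha_1a+\alpha_2b+\alpha_3c)\,dx=\Lambda$, where $\alpha_i>0$. They reduce the problem to

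$$Z=\min\Big\{\int_\Omega\Big(\sqrt{\alpha_1/3}\,|\operatorname{tr}\tau|+\min(\sqrt{\alpha_2},\sqrt{\alpha_3})\,|\operatorname{dev}\tau|\Big)dx\ \Big|\ \tau\in\Sigma(\Omega)\Big\}, \tag{P}$$

where $\Sigma(\Omega)$ is the set of statically admissible stress fields. One shear modulus vanishes in their solution, and they note that the equilibrium displacement is determined only up to fields of zero energy. The remedy proposed so far is to optimize for several loads; see [Czubacki et al. 2017] and, for other material classes, [Lewiński 2021].

If $\alpha_2\le\alpha_3$, however, the solution does not determine the frame. It requires only the Norris condition, namely that the three normal stresses in $F$ be equal [Norris 2006a]. For a nonspherical stress such frames form a one-parameter family [Bělík and Fosdick 1998; Norris 2006b]. This leads to the following question:

> *Can the free angle be chosen so that the structure, which is still exactly optimal and still has two zero eigenvalues at each point, has no mechanisms and carries other loads as well? How much of Korn's inequality can be recovered?*

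We shall show that, where the two surviving moduli stay away from zero, *Korn's inequality can be recovered in every norm compactly weaker than that of $H^1$*, though never in $H^1$. No continuity of the stress is needed. We also find the exact local price of a regular frame: the best exponent is $1/(1+\gamma)$ in the class $C^{0,\gamma}$, and $1/2$ for smooth frames.

The closest earlier work comes from three directions.

(i) The space $D_F$ is spanned by the strains of the cubic-to-tetragonal transformation. Its six families of plane waves are well known [Capella and Otto 2012]. So is the idea that differently oriented grains block each other's soft strains [Bhattacharya and Kohn 1997; Ball and Galanopoulou 2026]. The last two papers concern average strains and compatibility at grain boundaries. Here the whole displacement field has to be controlled, with frames constrained by a given measurable stress.

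(ii) The Korn inequalities with variable coefficients in [Neff 2002; Pompe 2003] concern operators with an injective symbol. Our operator is elliptic at no point.

(iii) Estimates losing half a derivative for smooth systems go back to Hörmander [1966]. For smooth frames we reduce the problem to the sharp scalar estimates of [Rothschild and Stein 1976; Fefferman and Phong 1983]. The exponent $1/(1+\gamma)$ occurs in a lower bound for the distance defined by a Hölder plane field [Simić 2010].

Our notation is as follows. The domain $\Omega\subset\mathbb R^3$ is bounded, $\mathbb E^2_s$ is the space of symmetric tensors, $w\odot\xi=\frac12(w\otimes\xi+\xi\otimes w)$, and $\varepsilon(v)$ is the symmetric gradient. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_s$ denote the Euclidean norm and the norms of $L^2(\mathbb R^3)$ and $H^s(\mathbb R^3)$. The sign $\lesssim$ means an inequality up to a constant factor. Test fields in Sections 5–7 may be complex.

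## 2. Optimal designs and their mechanisms

Assume throughout that $\alpha_2\le\alpha_3$, $Z>0$, and that $\sigma\in L^1(\Omega;\mathbb E^2_s)$ is a minimizer of (P). Put $P_F=J+L_F$. We say that $F$ *carries* a tensor $\tau$, or is a *Norris frame* of $\tau$, if $P_F\tau=\tau$. This means that $\operatorname{dev}\tau$ has zero diagonal in $F$.

By [Czubacki and Lewiński 2015, §3], the field

$$C^*=a^*J+b^*L_F,\qquad a^*=\frac{\Lambda\,|\operatorname{tr}\sigma|}{Z\sqrt{3\alpha_1}},\qquad b^*=\frac{\Lambda\,|\operatorname{dev}\sigma|}{Z\sqrt{\alpha_2}}, \tag{2-1}$$

has the minimal compliance $Z^2/\Lambda$ whenever $F$ is measurable and $F(x)$ carries $\sigma(x)$ almost everywhere. These fields will be called *optimal designs*. For an open set $U\subset\Omega$ write

$$\mathcal E_U(v)=\int_U\varepsilon(v)\cdot C^*\varepsilon(v)\,dx .$$

The *face diagonals* of $F$ are the twelve vectors $\nu=(\pm n_i\pm n_j)/\sqrt2$, $i\ne j$. Changing one of the two signs gives a *partner* $\mu$ of $\nu$, and $\mu\odot\nu\in D_F$. Thus a constant frame admits the mechanisms $v=\varphi(\nu\cdot x)\mu$ with arbitrary $\varphi$. Conversely,

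$$0\neq w\odot\xi\in D_F\quad\Longrightarrow\quad \xi\text{ is parallel to a face diagonal}. \tag{2-2}$$

Indeed, $w\odot\xi$ is singular, and a singular element of $D_F$ is a multiple of some $n_i\otimes n_i-n_j\otimes n_j$. Its quadratic form has the linear factors $(n_i\pm n_j)\cdot x$, which gives (2-2).

**Theorem 1.** *Let $U\subset\Omega$ be open, with $1/a^*,1/b^*\in L^1_{\rm loc}(U)$.*

(a) *Let $\rho$ be a weight with $0<\rho\le\min(a^*,b^*)$ and $1/\rho\in L^1_{\rm loc}(U)$. Let $K$ be a compact subset of $\mathcal H=L^2(U,dx/\rho;\mathbb E^2_s)$, and let $\delta>0$. There is an optimal design such that*

$$\Big|\int_U\tau\cdot\varepsilon(v)\,dx\Big|\le(\kappa\|\tau\|_{\mathcal H}+\delta)\,\mathcal E_U(v)^{1/2} \tag{2-3}$$

*for all $\tau\in K$ and all $v\in H^1(U)$ with $\int_U\rho|\varepsilon(v)|^2dx<\infty$. The constant $\kappa$ is absolute.*

(b) *There is an optimal design for which every $v\in H^1(U)$ with $\mathcal E_U(v)=0$ is a rigid motion on each component of $U$.*

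(c) *Suppose that $U$ is a Lipschitz domain on which $a^*,b^*$ are bounded away from zero. Let $\pi$ be the $L^2$ projection onto rigid motions. For every Banach space $X$ into which $H^1(U;\mathbb R^3)$ embeds compactly, there is an optimal design such that*

$$\|v-\pi v\|_X^2\lesssim\mathcal E_U(v)\qquad\text{for all }v\in H^1(U;\mathbb R^3). \tag{2-4}$$

*A single design can be chosen for all the spaces $X=H^s(U)$, $0\le s<1$.*

Part (a) bounds the compliance under the secondary load $v\mapsto\int_U\tau\cdot\varepsilon(v)\,dx$ in terms of the complementary energy of a nondegenerate body, whose Hooke tensor is $\rho$ times the identity.

To measure the effect of regularity, we say that a frame field *satisfies* $(\mathrm K_s)$ *at* $x_0$ if, on some ball $B$ centered at $x_0$,

$$\|u\|_s\lesssim\|P_F\varepsilon(u)\|+\|u\|\qquad\text{for all }u\in C_0^\infty(B;\mathbb R^3). \tag{$\mathrm K_s$}$$

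For $0<s\le1$ the last term can be dropped on a smaller ball. Where $a^*,b^*$ lie between positive constants, $\|P_F\varepsilon(u)\|^2$ is comparable to the energy.

**Theorem 2.**

(a) *No measurable frame field satisfies $(\mathrm K_1)$ at any point. No optimal design satisfies $\|u\|_1^2\lesssim\mathcal E_B(u)+\|u\|^2$ on $C_0^\infty(B)$ for any ball $B\subset\Omega$.*

(b) *If $F\in C^{0,\gamma}$ near $x_0$, $0<\gamma\le1$, then $(\mathrm K_s)$ at $x_0$ implies $s\le1/(1+\gamma)$.*

(c) *Let $\sigma\in C^{0,\beta}$ near $x_0$, $\beta\le1$, and $\operatorname{dev}\sigma(x_0)\neq0$. For each $0<\gamma<\beta$ there is a $C^{0,\gamma}$ field of Norris frames near $x_0$ satisfying $(\mathrm K_{1/(1+\gamma)})$ at $x_0$. If $\sigma$ is $C^\infty$ near $x_0$, there is a $C^\infty$ field of Norris frames satisfying $(\mathrm K_{1/2})$ there.*

For a smooth frame field, the face diagonals define six plane fields $\nu^\perp$. The *step* of a plane field at $x_0$ is the least $r$ such that its tangent vector fields and their commutators of length at most $r$ span $\mathbb R^3$ at $x_0$. It is infinite if no such $r$ exists. It equals 2 exactly under the contact condition $\nu\cdot\operatorname{curl}\nu\ne0$.

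**Theorem 3.** *Let $F$ be $C^\infty$ near $x_0$, and let $r$ be the largest of the six steps at $x_0$. For $s>0$, the inequality $(\mathrm K_s)$ holds at $x_0$ if and only if $s\le1/r$.*

## 3. The frames satisfying the Norris condition

In this section $\sigma$ is a single tensor. Its spherical part does not affect its Norris frames, so we take it traceless and nonzero.

The quadratic form of $\sigma$ has a null line. Its restriction to the plane orthogonal to any null line is traceless. If nonzero, this restriction has exactly two null lines, which are orthogonal. Hence every null line is an axis of a Norris frame, and this frame is unique up to order and signs when the restriction is nonzero.

In a Norris frame write $s_1=\sigma_{23}$, $s_2=\sigma_{13}$, $s_3=\sigma_{12}$. Call the frame *regular* if at least two of the $s_i$ are nonzero. Regular frames exist: if only $s_3\neq0$, rotate the frame by $\pi/4$ about $n_1$.

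An infinitesimal rotation $\omega$ of the frame changes $\sigma_{11}$ by $2(\omega_3s_3-\omega_2s_2)$, and cyclically. At a regular frame this linear map has rank two, and its kernel is spanned by

$$\omega=(s_2s_3,\ s_3s_1,\ s_1s_2). \tag{3-1}$$

By the implicit function theorem, a regular Norris frame of a tensor $\sigma_0$ extends to a smooth family

$$\Phi(\sigma,\theta),\qquad(\sigma,\theta)\text{ near }(\sigma_0,0), \tag{3-2}$$

of Norris frames of $\sigma$, whose $\theta$-derivative at $(\sigma_0,0)$ is the rotation (3-1). The vector (3-1) has either one or three nonzero components. Thus *it is never parallel to a face diagonal*.

The next lemma shows that layers of three Norris frames can carry an arbitrary mean stress.

**Lemma 1.** *To each $\sigma$ with $\operatorname{dev}\sigma\neq0$ one can assign, in a Borel way, a unit vector $k$ from a fixed finite set, Norris frames $F_1,F_2,F_3$, and linear maps $T_i,V_{ij}$ of $\mathbb E^2_s$ with the following properties. The norms of the maps are bounded by an absolute constant $c_0$. For all $\tau$ and $i,j\in\{1,2,3\}$,*

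$$\tau=T_i\tau+\sum_{j=1}^3V_{ij}\tau,\qquad F_i\text{ carries }T_i\tau,\qquad F_j\text{ carries }V_{ij}\tau,\qquad(V_{ij}\tau)k=0. \tag{3-3}$$

*Proof.* By homogeneity and compactness of the unit sphere of deviators, it suffices to construct continuous data with constant $k$ near one deviator $\sigma$.

Take a regular Norris frame $F_1$, labeled so that $s_3\ne0$ and $(s_1,s_2)\neq(0,0)$. Put

$$n=n_3,\qquad k=n_1\cos\phi+n_2\sin\phi,\qquad y=-n_1\sin\phi+n_2\cos\phi .$$

With $\sigma_{ny}=n\cdot\sigma y$ and so on, we have

$$\sigma_{ny}=s_1\cos\phi-s_2\sin\phi,\qquad\sigma_{yy}=-s_3\sin2\phi,\qquad\sigma_{ky}=s_3\cos2\phi,$$

$$2\sigma_{ny}\sigma_{nk}+\sigma_{yy}\sigma_{ky}=2s_1s_2\cos2\phi+(s_1^2-s_2^2)\sin2\phi-\tfrac12s_3^2\sin4\phi .$$

Fix $\phi$ so that none of these four quantities vanishes.

The plane $k^\perp$ contains exactly two null lines of $\sigma$. They are spanned by $n$ and by a unit vector $n'$ parallel to $\sigma_{yy}n-2\sigma_{ny}y$. These vectors are neither parallel nor orthogonal. Let $y'$ be a unit vector parallel to $2\sigma_{ny}n+\sigma_{yy}y$. Then $(n',k,y')$ is orthonormal and $\sigma_{ky'}\ne0$. Consequently $n'$ is an axis of a unique Norris frame $F_2$.

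The vector $k$ is not a face diagonal of $F_2$. Otherwise $k$ and $y'$ would bisect the two remaining axes, which would give $\sigma_{ky'}=0$. Likewise $k$ is not a face diagonal of $F_1$, since $\sigma_{ky}\neq0$. The tensors

$$t_1=n\odot y,\qquad t_2=n'\odot y'$$

are carried by $F_1$ and $F_2$, respectively. They are traceless, linearly independent, and annihilate $k$.

On the curve (3-2) through $F_1$ choose a regular Norris frame $F_3$ whose set of axes differs from those of $F_1$ and $F_2$. By the uniqueness noted above, none of its axes lies in $k^\perp$. The components $k_1,k_2,k_3$ of $k$ in $F_3$ are therefore nonzero, and $k$ is not a face diagonal of $F_3$. In this frame define $t_3$ by

$$(t_3)_{11}=2k_1k_2k_3,\qquad(t_3)_{23}=k_1(2k_1^2-1),\qquad\text{and cyclically}.$$

Then $F_3$ carries $t_3$, and $t_3k=0$. Since $\operatorname{tr}t_3\neq0$, the tensors $t_1,t_2,t_3$ form a basis of $\{\tau:\tau k=0\}$.

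The orthogonal complement of this space is $\{w\odot k:w\in\mathbb R^3\}$. By (2-2) it meets each $D_{F_i}$ only at zero. Hence for each $i$ the map

$$(T,c_1,c_2,c_3)\mapsto P_{F_i}T+\sum_jc_jt_j$$

is onto $\mathbb E^2_s$. Its pseudoinverse gives (3-3).

With $k$ fixed, everything extends continuously to nearby $\sigma$. The frames $F_1,F_2$ are given by simple null lines of binary quadratic forms, and $F_3$ extends by (3-2). $\square$

## 4. Elimination of mechanisms

We shall replace each $\tau\in K$ by a statically equivalent stress carried by the frames. Lamination does this up to a small residual. The residuals form a compact set which can be fixed before the layers are chosen, so one system of layers can remove them at all scales.

Let $\mathcal H_0\subset\mathcal H$ be the closure of the bounded divergence-free fields with compact support in $U$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_0^\perp$. An *$\ell$-interval* is an interval $[p\ell,(p+1)\ell)$ with $p\in\mathbb Z$.

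**Lemma 2.** *Let $k$ be a unit vector, $M>0$, and let $\mathcal V\subset\mathcal H$ be a compact set of fields satisfying $Vk=0$. The fields*

$$\Pi\big(g(k\cdot x)V\big),\qquad V\in\mathcal V,\quad\|g\|_{L^\infty(\mathbb R)}\le M,$$

*form a relatively compact set. If $g$ has zero mean on every $\ell$-interval, their norms tend to zero as $\ell\to0$, uniformly in $g$ and $V$.*

*Proof.* Since $1/\rho$ is locally integrable, smooth compactly supported fields with $Vk=0$ are dense among all fields in $\mathcal H$ with $Vk=0$. Multiplication by $g$ has norm at most $M$. Using finite nets in $\mathcal V$, we reduce both claims to one such smooth field $V$.

Take $k=e_3$. Let $g_1(z)=\int_0^zg$ and $g_2(z)=\int_0^zg_1$. With $p,q\in\{1,2\}$ and summation over repeated indices, set

$$W_{pq}=\partial_3^2(g_2V_{pq}),\qquad W_{p3}=W_{3p}=-\partial_3\partial_q(g_2V_{pq}),\qquad W_{33}=\partial_p\partial_q(g_2V_{pq}).$$

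This field is bounded, compactly supported and divergence-free. Moreover $W=gV+g_1W'+g_2W''$, where $W',W''\in C_0^\infty(U)$ do not depend on $g$. Therefore

$$\Pi(gV)=-\Pi(g_1W'+g_2W'').$$

Compactness follows from the Arzelà–Ascoli theorem. Under the zero mean condition $|g_1|\le M\ell$ and $|g_2(z)|\le M\ell|z|$, which proves the second claim. $\square$

**One lamination.** Apply Lemma 1 to $\sigma(x)$, whose deviator is nonzero almost everywhere in $U$, and put $z(x)=k(\sigma(x))\cdot x$. A Borel partition $E=(E_1,E_2,E_3)$ of $\mathbb R$ defines a field of Norris frames by

$$F^E(x)=F_i(\sigma(x))\quad\text{if }z(x)\in E_i. \tag{4-1}$$

Outside $U$ take $F_1(\sigma(x))$, or a fixed frame where $\operatorname{dev}\sigma=0$. This gives an optimal design.

Call $E$ *$(\ell,n)$-mixed* if each $E_i$ occupies at least the fraction $\frac29\,4^{-n}$ of every $\ell$-interval. For such a partition let $\chi_i$ be the indicator of $E_i$, and let $d_i(z)$ be the mean of $\chi_i$ over the $\ell$-interval containing $z$. Define

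$$S_{E,\ell}\,\tau=\sum_i\chi_i\,T_i\tau+\sum_{i,j}\frac{d_i\chi_j}{d_j}\,V_{ij}\tau, \tag{4-2}$$

with $\chi_i,d_i$ evaluated at $z(x)$. This stress is carried by $F^E$. Since $\sum_id_i=1$, it satisfies

$$|S_{E,\ell}\,\tau|\le c_0\big(1+\tfrac92\,4^n\big)|\tau|\le\kappa\,4^n|\tau|,\qquad\kappa=9c_0. \tag{4-3}$$

By (3-3),

$$\tau-S_{E,\ell}\,\tau=\sum_{i,j}\Big(\chi_i-\frac{d_i\chi_j}{d_j}\Big)V_{ij}\tau. \tag{4-4}$$

Each coefficient in (4-4) is bounded by $\frac92\,4^n$ and has zero mean on every $\ell$-interval. Split the fields $V_{ij}\tau$ according to the finitely many values of $k(\sigma(x))$ and apply Lemma 2. For each compact $K'\subset\mathcal H$ and each $n$, we find that the set

$$\mathcal S(K',\ell,n)=\operatorname{cl}\{\Pi(\tau-S_{E,\ell}\,\tau):\ \tau\in K',\ E\text{ is }(\ell,n)\text{-mixed}\}$$

is compact, and that the largest norm of its elements tends to zero with $\ell$.

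**Choice of the scales.** Start with $K_0=K$. Given $K_n$, choose $\ell_n$ so small that $K_{n+1}=\mathcal S(K_n,\ell_n,n)$ satisfies

$$\|\tau\|_{\mathcal H}\le8^{-n-1}\delta/\kappa\qquad\text{for all }\tau\in K_{n+1}. \tag{4-5}$$

For $n\ge1$ require also that $4^{-(n-1)}\ell_{n-1}/3$ be an integer multiple of $\ell_n$. No partition has been selected so far.

**Choice of the layers.** We use a quantitative form of the familiar construction of sets with positive measure in every interval; compare [Rudin 1983]. For each $n\ge0$, mark the initial fraction $4^{-n}$ of every $\ell_n$-interval. Cut this part into three equal pieces and label them 1, 2, 3.

Every point is marked at $n=0$. By the Borel–Cantelli lemma almost every point is marked only finitely often. Put such a point into $E_i$ if its last label is $i$, and add the remaining null set to $E_1$.

A piece of generation $n$ is a union of $\ell_j$-intervals for each $j>n$. Later generations therefore cover at most the fraction $\sum_{j\ge1}4^{-j}=\frac13$ of it. It follows that $E$ is $(\ell_n,n)$-mixed for all $n$.

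**Proof of Theorem 1(a).** Take $F=F^E$ and write $S_n=S_{E,\ell_n}$. For $\tau\in K$ define

$$\tau_0=\tau,\qquad\tau_{n+1}=\Pi(\tau_n-S_n\tau_n),\qquad\hat\tau=\sum_{n\ge0}S_n\tau_n .$$

By induction $\tau_n\in K_n$. By (4-3) and (4-5) the series converges in $\mathcal H$, and

$$\|\hat\tau\|_{\mathcal H}\le\kappa\|\tau\|_{\mathcal H}+\delta\sum_{n\ge1}2^{-n}=\kappa\|\tau\|_{\mathcal H}+\delta .$$

Every term is carried by $F$, so $P_F\hat\tau=\hat\tau$. Also $\Pi(\tau-\sum_{n\le N}S_n\tau_n)=\tau_{N+1}\to0$, whence $\tau-\hat\tau\in\mathcal H_0$.

For $v$ as in the theorem, integration against $\varepsilon(v)$ is continuous on $\mathcal H$ and vanishes on $\mathcal H_0$. Thus

$$\Big|\int_U\tau\cdot\varepsilon(v)\,dx\Big|=\Big|\int_U\hat\tau\cdot P_F\varepsilon(v)\,dx\Big|\le\|\hat\tau\|_{\mathcal H}\Big(\int_U\rho\,|P_F\varepsilon(v)|^2dx\Big)^{1/2}.$$

The last integral is at most $\mathcal E_U(v)$, which gives (2-3).

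**Proof of Theorem 1(b).** Take $\rho=\min(1,a^*,b^*)$ and $K=\{0\}\cup\{\tau^{(j)}/j:j\ge1\}$, where the $\tau^{(j)}$ are dense in the unit ball of $\mathcal H$. If $\mathcal E_U(v)=0$, then (2-3) shows that $\varepsilon(v)$ annihilates $\mathcal H$. Hence $\varepsilon(v)=0$ in $U$.

**Proof of Theorem 1(c).** Take $\rho$ constant. By the classical Korn inequality, the strains $\varepsilon(v)$ form a closed subspace of $\mathcal H$, and $\varepsilon(v)\mapsto v-\pi v$ is a compact operator from this subspace to $X$. Its adjoint is compact. Let $K$ be the closure of the image of the unit ball of $X^*$, represented by stress fields. Then

$$\|v-\pi v\|_X=\sup_{\tau\in K}\int_U\tau\cdot\varepsilon(v)\,dx,$$

and (2-3) gives (2-4).

Countably many compact sets can be rescaled so that their union with $\{0\}$ is compact. Doing this for the spaces $H^{1-1/j}(U)$ proves the last assertion. $\square$

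**Remark 1.** Suppose that (c) applies with $U=\Omega$, as it does for a bar in uniform tension. Taking $s>1/2$ controls the boundary values in $L^2$. A single optimal design then has finite compliance under *every* self-equilibrated system of square-integrable body forces and tractions. If the body is clamped on a set of positive area, the loads need not be self-equilibrated, since the trace of $v-\pi v$ on that set controls $\pi v$.

## 5. Upper bounds for the Korn exponent

We prove Theorem 2(a) and (b). Let $C$ stand for $P_F$ or $C^*$, and let $x_1$ be a Lebesgue point of $C$ in the ball considered. Let $\nu$ be a face diagonal of $F(x_1)$, with partner $\mu$. Fix a real nonzero $\chi\in C_0^\infty(B(0,1))$ and put

$$u(x)=\chi\Big(\frac{x-x_1}{\ell}\Big)e^{i\lambda\nu\cdot x}\mu .$$

Since $|\hat\chi|$ is even, half of the mass of $|\hat u|^2$ lies in $\{\xi\cdot\nu\ge\lambda\}$. Therefore

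$$\|u\|_s^2\gtrsim\lambda^{2s}\ell^3,\qquad\int\overline{\varepsilon(u)}\cdot C\varepsilon(u)\,dx+\|u\|^2\lesssim\big(\ell^{-2}+\lambda^2e(\ell)\big)\ell^3 \tag{5-1}$$

for $s\ge0$ and small $\ell$. Here $e(\ell)$ is the mean of $(\mu\odot\nu)\cdot C(x)(\mu\odot\nu)$ over $B(x_1,\ell)$.

Since $C(x_1)(\mu\odot\nu)=0$, we have $e(\ell)\to0$. Take $s=1$ and $\lambda=R/\ell$, and let $\ell\to0$. Either inequality in (a) would give $R^2\lesssim1$ for all $R$, which is false.

If $F\in C^{0,\gamma}$ and $C=P_F$, then $e(\ell)\lesssim\ell^{2\gamma}$. With $\ell=\lambda^{-1/(1+\gamma)}$, the inequality $(\mathrm K_s)$ gives $\lambda^s\lesssim\lambda^{1/(1+\gamma)}$. Letting $\lambda\to\infty$ proves (b). $\square$

## 6. Reduction to six scalar problems

Let $S^0$ be the class of smooth symbols $m(\xi)$ whose derivatives of order $j$ are $O((1+|\xi|)^{-j})$. We use the standard commutator estimate

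$$\|[m(D),f]\,g\|\lesssim\|g\|_{t-1},\qquad1-\gamma<t\le1, \tag{6-1}$$

valid for bounded $f\in C^{0,\gamma}(\mathbb R^3)$. Its constant is controlled by finitely many seminorms of $m$.

For completeness, if $G$ is the kernel of $m(D)$, the commutator has the kernel $G(x-y)(f(y)-f(x))$. By Schur's test, its increment under a small shift $h$ of $x$ has $L^2$ operator norm $O(|h|^\gamma\log(1/|h|))$. The commutator thus maps $L^2$ into $H^{1-t}$, and (6-1) follows by duality.

Fix a frame $F^0$ and a small angle $\eta$, with $\cos\eta\ge0.9$. Each face diagonal $\nu^0$ of $F^0$ determines a face diagonal $\nu$ of every nearby frame. Let $\Gamma_\nu$ be the cone of vectors making an angle at most $\eta$ with $\nu^0$. The operator $\nu\times\nabla$ will act on each Cartesian component of a vector field.

**Lemma 3.** *Let $F\in C^{0,\gamma}(\mathbb R^3)$ be uniformly close enough to $F^0$, let $1-\gamma<t\le1$, and let $m\in S^0$ vanish for $|\xi|\le1$. If $m$ is supported in $\Gamma_\nu$, then*

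$$\|\nu\times\nabla m(D)u\|\lesssim\|P_F\varepsilon(u)\|+\|u\|_t,\qquad u\in C_0^\infty(\mathbb R^3). \tag{6-2}$$

*If $m$ vanishes within the angle $\eta/2$ of all twelve $\nu^0$, the same bound holds for $\|\nabla m(D)u\|$. The constants are uniform on bounded subsets of $S^0$.*

*Proof.* In the coordinates of $F$, the symbol $w\mapsto P_F(w\odot\xi)$ is represented, up to constant factors in the rows, by

$$\begin{pmatrix}\xi_1&\xi_2&\xi_3\\0&\xi_3&\xi_2\\\xi_3&0&\xi_1\\\xi_2&\xi_1&0\end{pmatrix}.$$

Two of its minors are $\Delta_1=2\xi_1\xi_2\xi_3$ and $\Delta_2=\xi_1(\xi_2^2+\xi_3^2-\xi_1^2)$. By symmetry take $\nu=(1,1,0)/\sqrt2$. The components of $\nu\times\xi$ are constant multiples of

$$\xi_3=\frac{\Delta_1}{2\xi_1\xi_2},\qquad\xi_2-\xi_1=\frac1{\xi_1+\xi_2}\Big(\frac{\Delta_2}{\xi_1}-\frac{\xi_3\Delta_1}{2\xi_1\xi_2}\Big).$$

The denominators do not vanish on $\Gamma_\nu\setminus\{0\}$. Cramer's rule therefore gives

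$$w\otimes(\nu\times\xi)=B(F,\xi)\,P_F(w\odot\xi), \tag{6-3}$$

where $B$ is smooth and homogeneous of degree zero in $\xi$. Away from the face diagonals the symbol is injective by (2-2), so there (6-3) holds with $w\otimes\xi$ on the left.

Return to fixed Cartesian coordinates. Cut off in a chart of the frames around $F^0$ and expand in a Fourier series in that chart. This gives, for $F$ near $F^0$,

$$m(\xi)B(F,\xi)=\sum_pe_p(F)B_p(\xi),$$

where $|e_p|=1$ and every $S^0$ seminorm of the $B_p$ is summable in $p$. By (6-3), the field to be estimated equals

$$\sum_pe_p(F(x))\,B_p(D)\big(P_F\varepsilon(u)\big)$$

plus a similar sum of commutators of entries of $B_p(D)$ with entries of $P_F$, applied to components of $\varepsilon(u)$. The displayed sum is bounded by a multiple of $\|P_F\varepsilon(u)\|$. By (6-1), the commutator terms are bounded by a multiple of $\|u\|_t$. $\square$

Fix a partition of unity in $S^0$,

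$$1=m_{\rm low}+m_0+\sum_\nu m_\nu. \tag{6-4}$$

Here $m_{\rm low}$ has compact support, the twelve symbols $m_\nu$ are of the first kind in Lemma 3, and $m_0$ is of the second kind. The first two terms are then controlled in $H^1$.

**Proof of Theorem 3.** We use the following known result. For a smooth plane field $\nu^\perp$ of step $r_\nu$ at $x_0$, and for $s>0$, the estimate

$$\|\varphi\|_s\lesssim\|\nu\times\nabla\varphi\|+\|\varphi\| \tag{6-5}$$

holds for all scalar test functions supported in some neighborhood of $x_0$ if and only if $s\le1/r_\nu$. Sufficiency is in [Rothschild and Stein 1976]. For necessity see [Fefferman and Phong 1983] together with [Nagel et al. 1985].

Suppose that $(\mathrm K_s)$ holds. Take $u=\varphi\mu$, where $\mu(x)$ is a partner of $\nu(x)$. Since $\mu\odot\nu\in D_F$,

$$|P_F\varepsilon(u)|\lesssim|\nu\times\nabla\varphi|+|\varphi| .$$

As $\varphi=u\cdot\mu$, the estimate (6-5) follows for every $\nu$. Thus $s\le1/r$.

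Conversely, let $0<t<s\le1/r$. Modify $F$ outside a small ball so that Lemma 3 applies with $\gamma=1$. Choose a cutoff $\zeta$, equal to 1 near $x_0$ and supported where $F$ is unchanged and all the estimates (6-5) hold. Let $u$ be supported in a fixed closed ball inside the interior of $\{\zeta=1\}$.

The kernel of $m_\nu(D)$ is smooth and rapidly decreasing away from zero, so $\|(1-\zeta)m_\nu(D)u\|_1\lesssim\|u\|$. Apply (6-5) to the components of $\zeta m_\nu(D)u$. With Lemma 3 and (6-4) this gives

$$\|u\|_s\lesssim\|P_F\varepsilon(u)\|+\|u\|_t. \tag{6-6}$$

Since $t<s$, interpolation replaces $\|u\|_t$ by $\|u\|$. $\square$

**Remark 2.** Suppose that the axes are normal to a smooth triply orthogonal system of surfaces with Lamé coefficients $h_i$. Then $\operatorname{curl}n_i=\nabla\log h_i\times n_i$. For $\nu=(n_1\pm n_2)/\sqrt2$ this gives

$$\nu\cdot\operatorname{curl}\nu=\pm\tfrac12\,n_3\cdot\nabla\log(h_1/h_2).$$

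Up to sign, this is half the difference of the principal curvatures of the surface normal to $n_3$. Hence $(\mathrm K_{1/2})$ holds exactly at the points which are umbilic for none of the three surfaces.

## 7. Optimal designs attaining the bounds

It remains to prove Theorem 2(c). Put $\sigma_0=\sigma(x_0)$, take the family (3-2), extended so as not to depend on the spherical part, and let $F^0=\Phi(\sigma_0,0)$.

Let $N(\sigma,\theta)$ be a face diagonal of $\Phi(\sigma,\theta)$. Write $\nu^0$ and $\dot\nu^0$ for the values of $N$ and $\partial_\theta N$ at $(\sigma_0,0)$. The rotation axis (3-1) is not parallel to $\nu^0$, so $\dot\nu^0\times\nu^0\neq0$. We may therefore choose one unit vector $k$ such that

$$h=(k\times\dot\nu^0)\cdot\nu^0\neq0\qquad\text{for all twelve face diagonals}. \tag{7-1}$$

Put $z=k\cdot(x-x_0)$.

**Case 1: smooth frames.** Let $\sigma$ be smooth and take $F=\Phi(\sigma(x),Rz)$. At $x_0$ we have $\nu\cdot\operatorname{curl}\nu=Rh+O(1)$ as $R\to\infty$. For large $R$ all six steps equal 2, and Theorem 3 gives $(\mathrm K_{1/2})$.

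**Case 2: Hölder frames.** Let $0<\gamma<\beta\le1$ and $s=1/(1+\gamma)$. Compose $\sigma$ with the nearest point projection onto a small closed ball around $x_0$. It then becomes a $C^{0,\beta}$ field on $\mathbb R^3$, uniformly as close to $\sigma_0$ as we wish. Define

$$F(x)=\Phi(\sigma(x),\theta(z)),\qquad\theta(z)=\sum_{j\ge j_0}\ell_j^{\gamma}\sin(z/\ell_j),\qquad\ell_j=q^{-j}, \tag{7-2}$$

with $q$ large. The Weierstrass function $\theta$ belongs to $C^{0,\gamma}$ and is uniformly small for large $j_0$. Thus $F\in C^{0,\gamma}$, and

$$\eta'=\sup|\sigma-\sigma_0|+\sup|\theta|$$

can be made arbitrarily small.

*An auxiliary field.* Fix a face diagonal $\nu=N(\sigma,\theta)$ and a scale $\ell=\ell_j$. Let $\theta_\ell$ be the sum in (7-2) up to the index $j$. Let $\sigma_\ell$ be a mollification of $\sigma$ at the scale $\ell$, and put $\nu_\ell=N(\sigma_\ell,\theta_\ell)$. Summing geometric series gives

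$$|\nu-\nu_\ell|\lesssim\ell^\gamma(q^{-\gamma}+\ell^{\beta-\gamma}),$$

$$\ell^{1-\gamma}\operatorname{curl}\nu_\ell=\cos(z/\ell)\,k\times\dot\nu^0+O(\eta'+q^{\gamma-1}+\ell^{\beta-\gamma}), \tag{7-3}$$

with constants independent of $j$, of $j_0$ and of large $q$. Set

$$Y=\frac2h\Big(\ell^{1-\gamma}\cos(z/\ell)\,\nu_\ell-\frac\ell4\sin(2z/\ell)\,\dot\nu^0\Big).$$

Then

$$|Y|\lesssim\ell^{1-\gamma},\qquad|Y\times\nu|\lesssim\ell,\qquad|\operatorname{curl}Y|\lesssim\ell^{-\gamma}. \tag{7-4}$$

In $\nu\cdot\operatorname{curl}Y$, the derivative of the first cosine contributes a bounded multiple of $\ell^{-\gamma}(k\times\nu_\ell)\cdot(\nu-\nu_\ell)$. Hence, by (7-3),

$$\nu\cdot\operatorname{curl}Y=2\cos^2(z/\ell)-\cos(2z/\ell)+O(\eta'+q^{-\gamma}+q^{\gamma-1}+\ell^{\beta-\gamma}).$$

The leading term equals 1. Fix $q$ large and then $\eta'$ small, so that Lemma 3 applies and, for all face diagonals and all sufficiently small $\ell=\ell_j$,

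$$|(\nu\cdot\operatorname{curl}Y)\,\nu-\nu^0|\le\tfrac1{10}. \tag{7-5}$$

*An estimate at one frequency.* Let $\varphi$ be a scalar Schwartz function with Fourier support in $\Gamma_\nu\cap\{\lambda/2\le|\xi|\le2\lambda\}$, where $\lambda$ is large. Choose $j$ with $\ell_j\le\lambda^{-s}<q\ell_j$. Then $\lambda$ is comparable to $\ell^{-1-\gamma}$.

Write $\nabla\varphi=(\nu\cdot\nabla\varphi)\nu+g$, so that $|g|=|\nu\times\nabla\varphi|$. Integration by parts gives

$$\operatorname{Im}\int\operatorname{curl}Y\cdot\bar\varphi\,\nabla\varphi\,dx=\operatorname{Im}\int Y\cdot(\nabla\bar\varphi\times\nabla\varphi)\,dx. \tag{7-6}$$

By Plancherel's theorem,

$$\operatorname{Im}\int\bar\varphi\,\nu^0\cdot\nabla\varphi\,dx\ge0.45\,\lambda\|\varphi\|^2,\qquad\|\nabla\varphi\|\le2\lambda\|\varphi\| .$$

By (7-4) and (7-5), the left side of (7-6) is therefore at least

$$\tfrac14\lambda\|\varphi\|^2-O(\ell^{-\gamma}\|\varphi\|\,\|g\|).$$

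On the right side, $\nabla\bar\varphi\times\nabla\varphi$ is the sum of $\bar g\times g$ and a vector orthogonal to $\nu$ of length at most $2|\nabla\varphi||g|$. By (7-4) this side is

$$O(\ell^{1-\gamma}\|g\|^2+\ell\lambda\|\varphi\|\,\|g\|).$$

Comparing the two sides and dividing by $\ell^{1-\gamma}$, we find

$$\ell^{-2}\|\varphi\|^2\lesssim\|g\|^2+\ell^{-1}\|\varphi\|\,\|g\| .$$

Consequently

$$\lambda^s\|\varphi\|\lesssim\|\nu\times\nabla\varphi\|. \tag{7-7}$$

*Summation over frequencies.* Since $1-\gamma<1/(1+\gamma)$, we can choose $t$ with $1-\gamma<t<s$. Let $Q_\lambda(\xi)$ be a dyadic partition of unity. The finite sums $\sum_\lambda\pm Q_\lambda m_\nu$ form a bounded subset of $S^0$. Applying (6-2) to them and averaging the squares over the signs, we obtain

$$\sum_\lambda\|\nu\times\nabla(Q_\lambda m_\nu)(D)u\|^2\lesssim\|P_F\varepsilon(u)\|^2+\|u\|_t^2 .$$

Now apply (7-7) to the components of $(Q_\lambda m_\nu)(D)u$ for large $\lambda$. The bounded frequencies are controlled by $\|u\|$. Together with (6-4) and the second part of Lemma 3, this proves (6-6). Interpolation gives $(\mathrm K_{1/(1+\gamma)})$. $\square$

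## 8. Final remarks

For $\alpha_2\le\alpha_3$, designs with the same moduli and the same minimal compliance can respond very differently to other loads. Under a homogeneous stress with nonzero trace and deviator, a constant Norris frame leaves infinitely many mechanisms. A smoothly twisted frame locally recovers half a derivative, and rougher frames recover more, up to any exponent below one. The constructions of Section 7 are local, and nothing is asserted about a continuous choice of frames over the whole body. The global construction of Section 4 uses layers on infinitely many scales.

The restriction $\alpha_2\le\alpha_3$ cannot be dropped. Let $\alpha_2>\alpha_3$, which includes the cost given by the trace of the Hooke tensor. Then $b^*=0$, and the axes must be principal directions of $\sigma$. Where $\sigma$ is smooth with distinct eigenvalues, this forces a smooth frame, and the energy depends only on the strains $n_i\cdot\varepsilon(u)n_i$. Take $u=\chi e^{i\lambda\psi}n_1$, where $\chi$ is a cutoff, $n_1\cdot\nabla\psi=0$ and $\nabla\psi\ne0$. The energy and the $L^2$ norm of $u$ stay bounded as $\lambda\to\infty$, while $\|u\|_s\to\infty$ for every $s>0$. No Korn inequality with a positive exponent holds there.
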